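\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title[The price of the degree]{The price of the degree in function-on-function polynomial regression: a Macaulay theorem for minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

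\begin{abstract}
In this article, we determine how the optimal convergence rate of function-on-function polynomial regression with a bounded predictor can depend on the degree. The known rate at degree $p$ is a function of the exponent $b_p>1$ in an assumed decay $i^{-b_p}$ of the eigenvalues of a moment operator. We prove that a sequence $(b_p)_{p\ge1}$ belongs to some bounded predictor if and only if
\[
1+\tfrac{p}{p+1}(b_p-1)\le b_{p+1}\le b_p\qquad\text{for all }p.
\]
Under two growth conditions on the index function of the source condition, the same inequalities decide which sequences of these rates are the minimax rates of a single predictor. The main tool is a stable, dimension-free form of Macaulay's bound on the growth of Hilbert functions. It needs no decay assumption, and it leads to a description of all possible eigenvalue tails, jointly over the degrees and up to constants depending on the degree. We also characterize the possible exponents for several bounded predictors with interactions.
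\end{abstract}

\maketitle

\section{Introduction}
This paper concerns polynomial regression with a functional predictor and a functional response. We ask how much of the convergence rate can be lost when the degree is raised. We begin with the model.

\subsection{Polynomial Regression Model}
Let $S_1,S_2$ be compact intervals, and let $X$ and $Y$ be random elements of $L^2(S_1)$ and $L^2(S_2)$. The model of degree $p$ is
\begin{equation}\label{model}
Y(t)=\beta_0^*(t)+\sum_{l=1}^p\int_{S_1^l}\beta_l^*(t,x_1,\dots,x_l)\prod_{j=1}^lX(x_j)\,dx_1\cdots dx_l+\epsilon(t).
\end{equation}
The kernels $\beta_l^*$ are square integrable. The error $\epsilon$ is centred and independent of $X$, and $\E\|\epsilon\|^2\le\sigma^2$ for a fixed $\sigma>0$. The slope $\beta^*=(\beta_0^*,\dots,\beta_p^*)$ is to be estimated from $n$ independent copies of $(X,Y)$.

In functional linear regression, the optimal rates are governed by the eigenvalues of the covariance operator \cite{HH}. Yao and M\"uller \cite{YM} studied the quadratic model, and Holzleitner and Pereverzyev \cite{HP} analysed regularization for a general degree, both with scalar responses. Our starting point is the work of Gupta and Sivananthan \cite{GS}, who treat functional responses and general source conditions. They assume that $X$ is bounded and that the second moment operator $\Gamma_p$ of $(1,X,\dots,X^{\otimes p})$ has eigenvalues of order $i^{-b}$. For a H\"older source condition of order $r$, their optimal rate for the squared error is
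\begin{equation}\label{rate}
n^{-\frac{2b(r+s)}{1+b+2rb}},
\end{equation}
where $s=0$ corresponds to estimation and $s=\frac12$ to prediction. The same rate is familiar from kernel regression \cite{CD,BM,MSMGL}.

The degree does not appear in \eqref{rate}. It is hidden in $b=b_p$, which is assumed anew for each $p$. Hence these results do not compare the rates of two degrees for the same predictor, although this is the comparison faced by anyone who chooses $p$. The spectra of polynomial kernels are understood for special designs, such as spherical \cite{SH} and Gaussian \cite{WL} ones; see also \cite{AHRS} for effective dimensions in the learning of analytic operators. For a general predictor, two relations are easy to see. The models are nested, so $b_{p+1}\le b_p$. Tensor products of approximating subspaces show that $1/(b_p-1)$ is subadditive in $p$. These relations leave open whether one additional degree can halve $b_p-1$ when $p\ge2$. We show that it cannot, and that the exact law is
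\begin{equation}\label{law}
1+\frac{p}{p+1}(b_p-1)\ \le\ b_{p+1}\ \le\ b_p .
\end{equation}

The law has an algebraic origin. If $X$ is finite-dimensional, then $p\mapsto\rank\Gamma_p$ is the Hilbert function of its support. Macaulay's characterization of Hilbert functions \cite{Mac} implies $\rank\Gamma_{p+1}\le(\rank\Gamma_p)^{1+1/p}$. In functional regression the ranks are infinite, and the rates depend on approximate ranks. The usual reduction to monomial ideals does not preserve distances, so a different proof is needed.

\subsection{Contribution}
Throughout, the predictors are bounded, and constants may depend on the degree.

\emph{(i)} We prove a stable form of Macaulay's bound, with constants independent of the dimension (Lemma \ref{stable}). It compares the eigenvalues of $\Gamma_{p+1}$ and $\Gamma_p$ for every bounded predictor, without logarithmic loss (Theorem \ref{step}). Thus polynomial eigenvalue decay at one degree gives a best possible guarantee at every higher degree (Corollary \ref{transfer}).

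\emph{(ii)} We show that no other constraint exists. Every sequence in $(1,\infty)$ that obeys \eqref{law} is realized by one predictor at all degrees at once. Under Assumption \ref{as2} on the index function, this characterizes the corresponding sequences of minimax rates (Theorem \ref{main}). Beyond power laws, we describe all possible families of eigenvalue tails up to constants (Theorem \ref{all}).

\emph{(iii)} For several, arbitrarily dependent predictors with interactions, we prove that the possible power laws are exactly those for which $1/(b-1)$ is a monotone and fractionally subadditive function of the multidegree (Theorem \ref{multi}).

\subsection{Notations}
Hilbert spaces are real and separable, and projections are orthogonal. We write $\cH^{\otimes k}$ for the Hilbert tensor power, with $\cH^{\otimes0}=\mathbb R$. A tensor is symmetric if it is fixed by all permutations of the factors. The eigenvalues of a positive compact operator $G$ are $\mu_1(G)\ge\mu_2(G)\ge\cdots$. The relation $a\lesssim b$ means $a\le Cb$ with $C$ independent of the running variable ($i$, $n$, $N$, $\lambda$ or $\varepsilon$), and $a\asymp b$ means $a\lesssim b\lesssim a$.

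\subsection{Organization}
Section \ref{prelim} introduces the moment operators. Section \ref{results} states the assumptions and the main theorems, and ends with the two lemmas behind the upper bounds. Section \ref{lower} constructs the extremal predictors and relates eigenvalues to minimax risks. Section \ref{several} treats several predictors.

\section{Model and Preliminaries}\label{prelim}
Put $\mathcal F_p=\bigoplus_{l=0}^pL^2(S_1)^{\otimes l}$ and $\chi_p(X)=(1,X,\dots,X^{\otimes p})\in\mathcal F_p$. The slope belongs to $\mathbb L^2=L^2(S_2)\otimes\mathcal F_p$, and \eqref{model} reads
\[
Y=\mathbb A\beta^*+\epsilon,\qquad \mathbb A(y\otimes\phi)=\langle\chi_p(X),\phi\rangle\,y .
\]
For bounded $X$, the operator $\Gamma_p=\E[\chi_p(X)\otimes\chi_p(X)]$ is trace class, and $\mathbb A^*\mathbb A=I\otimes\Gamma_p$. We work with its eigenvalue tails
\[
\tau_p(N)=\sum_{i>N}\mu_i(\Gamma_p),\qquad N\in[1,\infty).
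\]
Three standard facts will be used.

First, if a random vector $\Phi$ has a trace class second moment operator $G$, then the optimality of principal components gives
\begin{equation}\label{kyfan}
\sum_{i>N}\mu_i(G)=\min_{\dim V\le N}\E\dist(\Phi,V)^2,
\end{equation}
where $V$ runs over deterministic subspaces.

Second, the features can be made homogeneous. Let $\cH=\mathbb R\oplus L^2(S_1)$ and $Z=(1,X)\in\cH$, and let $G_p$ be the second moment operator of $Z^{\otimes p}$. Let $K_l$ be the positive integral operator with kernel $\langle x,x'\rangle^l$ on the $L^2$ space of the law of $X$. The nonzero eigenvalues of $\Gamma_p$ are those of $\sum_{l\le p}K_l$, and the nonzero eigenvalues of $G_p$ are those of $\sum_{l\le p}\binom plK_l$. Therefore
\begin{equation}\label{compare}
\mu_i(\Gamma_p)\le\mu_i(\Gamma_{p+1}),\qquad \mu_i(\Gamma_p)\le\mu_i(G_p)\le2^p\mu_i(\Gamma_p).
\end{equation}

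Third, for $b>1$,
\begin{equation}\label{tails}
\begin{split}
\mu_i(\Gamma_p)\lesssim i^{-b}&\iff\tau_p(N)\lesssim N^{1-b},\\
\mu_i(\Gamma_p)\asymp i^{-b}&\iff\tau_p(N)\asymp N^{1-b}.
\end{split}
\end{equation}
The forward implications follow by summation. For the converses, use $N\mu_{2N}\le\tau_p(N)$ and $KN\mu_N\ge\tau_p(N)-\tau_p(KN)$, for integers $N$ and a large fixed integer $K$.

\section{Main Results}\label{results}
We first list the assumptions. The first is the only one that we place on the predictor.

\begin{assumption}\label{as1}
There is $\kappa<\infty$ such that $\|X\|_{L^2(S_1)}^2\le\kappa$ almost surely.
\end{assumption}

\subsection{Source condition and minimax risk}
Fix $R>0$, $s\in[0,\frac12]$ and a continuous non-decreasing function $\varphi:(0,\infty)\to(0,\infty)$. Let $(\mu_i,\phi_i)$ be the eigenpairs of $\Gamma_p$ with $\mu_i>0$. As in \cite{GS}, the slope ranges over
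\[
\Omega_{\varphi,R}=\Big\{\sum_i\varphi(\mu_i)\,v_i\otimes\phi_i:\ v_i\in L^2(S_2),\ \sum_i\|v_i\|^2\le R^2\Big\}.
\]
For a given law of $X$, the minimax risk at degree $p$ is
\[
\cR_p(n)=\inf_{\hat\beta}\ \sup_{\beta^*\in\Omega_{\varphi,R},\ \epsilon}\ \E\|(\mathbb A^*\mathbb A)^s(\hat\beta-\beta^*)\|_{\mathbb L^2}^2 .
\]
The supremum includes all error laws allowed in \eqref{model}. The law of $X$ is fixed, so the estimator may depend on it. For $\varphi\equiv1$ and $s=\frac12$, this is the prediction risk over the ball $\|\beta^*\|_{\mathbb L^2}\le R$.

\begin{assumption}\label{as2}
There are $C,a>0$ such that $\varphi(2t)\le C\varphi(t)$ for all $t$, and $t^{s-a}\varphi(t)$ is non-decreasing.
\end{assumption}

The first condition excludes index functions that vanish faster than every power. The second is automatic when $s>0$. Both hold for $\varphi(t)=t^r$ with $r\ge0$ and $r+s>0$. For $b>1$ define
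\[
h(t)=t^s\varphi(t),\quad \psi(t)=\varphi(t)t^{\frac12+\frac1{2b}},\quad \lambda_n=\psi^{-1}(n^{-1/2}),\quad \Delta_n(b)=h(\lambda_n)^2 .
\]
Then $\Delta_n(b)$ is the squared rate of \cite{GS}, and it equals \eqref{rate} for $\varphi(t)=t^r$.

\subsection{Dependence on the degree}
Our first theorem compares consecutive degrees. The lemmas that it uses are proved at the end of this section.

\begin{theorem}\label{step}
Suppose Assumption \ref{as1} holds. Then for all $p\ge1$ and $N\ge1$,
\begin{equation}\label{onestep}
\tau_{p+1}\big(64p^4N^{1+1/p}\big)\le64p^4\,2^p(1+\kappa)\,\tau_p(N).
\end{equation}
Consequently, for $1\le q\le p$ there is $C=C(p,\kappa)$ such that
\begin{equation}\label{manysteps}
\tau_p(CN^{p/q})\le C\tau_q(N)\qquad\text{for all }N\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{kyfan} and \eqref{compare}, there is $V\subset\cH^{\otimes p}$ with $\dim V\le N$ and $\E\dist(Z^{\otimes p},V)^2\le2^p\tau_p(N)$. Let $W$ be the subspace given by Lemma \ref{stable}, so that $\dim W\le64p^4N^{1+1/p}$. The tensor $Z^{\otimes(p+1)}$ is symmetric, and hence
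\[
\dist(Z^{\otimes(p+1)},W)\le8p^2\dist(Z^{\otimes p}\otimes Z,V\otimes\cH)=8p^2\|Z\|\dist(Z^{\otimes p},V).
\]
Square this, use $\|Z\|^2\le1+\kappa$ and take expectations. Then \eqref{kyfan} and \eqref{compare} give \eqref{onestep}. Iteration gives \eqref{manysteps}, because $\prod_{l=q}^{p-1}(1+1/l)=p/q$.
\end{proof}

We can now characterize the possible rates. The proof also uses two results from Section \ref{lower}.

\begin{theorem}\label{main}
Suppose Assumption \ref{as2} holds. For a sequence $(b_p)_{p\ge1}$ in $(1,\infty)$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] Some bounded predictor has $\cR_p(n)\asymp\Delta_n(b_p)$ as $n\to\infty$, for every $p$.
\item[(b)] Some bounded predictor has $\mu_i(\Gamma_p)\asymp i^{-b_p}$ for every $p$.
\item[(c)] $1+\frac p{p+1}(b_p-1)\le b_{p+1}\le b_p$ for every $p$.
\end{enumerate}
The equivalence of (b) and (c) does not involve Assumption \ref{as2}.
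\end{theorem}

\begin{proof}
Statements (a) and (b) are equivalent by Proposition \ref{equiv}.

Assume (b). Then \eqref{compare} gives $b_{p+1}\le b_p$. By \eqref{tails} and \eqref{onestep},
\[
N^{-(1+1/p)(b_{p+1}-1)}\lesssim N^{-(b_p-1)},
\]
which is the other inequality in (c).

Assume (c), and put $f_p(\varepsilon)=\varepsilon^{-1/(b_p-1)}$ for $0<\varepsilon\le1$. Then $f_p\le f_{p+1}\le f_p^{1+1/p}$. Theorem \ref{construct} provides a bounded predictor with $\tau_p(N)\asymp N^{1-b_p}$ for every $p$, and (b) follows from \eqref{tails}.
\end{proof}

\begin{corollary}\label{transfer}
Suppose Assumptions \ref{as1} and \ref{as2} hold. Suppose that for some $q\ge1$ and $b>1$ we have $\mu_i(\Gamma_q)\lesssim i^{-b}$, or equivalently $\cR_q(n)\lesssim\Delta_n(b)$. Put $b_p'=1+(b-1)\min\{1,q/p\}$. Then for every $p\ge1$,
\[
\mu_i(\Gamma_p)\lesssim i^{-b_p'}\qquad\text{and}\qquad\cR_p(n)\lesssim\Delta_n(b_p').
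\]
For each $q$ and $b$, one bounded predictor attains both orders at every degree.
\end{corollary}

\begin{proof}
The eigenvalue bound follows from \eqref{compare} if $p\le q$, and from \eqref{manysteps} and \eqref{tails} if $p>q$. Proposition \ref{equiv} converts it into the risk bound. The sequence $(b_p')$ satisfies Theorem \ref{main}(c), which gives the last assertion.
\end{proof}

\begin{remark}
Take $\varphi\equiv1$ and $s=\frac12$. Rates $\cR_p(n)\asymp n^{-\gamma_p}$ with $\gamma_p\in(\frac12,1)$ occur together if and only if $\gamma_p$ is non-increasing and $p(2\gamma_p-1)/(1-\gamma_p)$ is non-decreasing. Suppose, for example, that linear and quadratic regression both have rate $n^{-2/3}$. Then the possible exponents for cubic regression fill the interval $[\frac58,\frac23]$, whereas tensor products of subspaces guarantee only $\frac35$. Tensor powers do give \eqref{manysteps} when $q$ divides $p$, in particular when $q=1$. The new content of Theorem \ref{step} lies in the other cases.
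\end{remark}

\begin{remark}
The bounds of \cite{HP,GS} for spectral algorithms, which are computed without the law of $X$, involve the effective dimension $\mathcal N_p(\lambda)=\tr\Gamma_p(\Gamma_p+\lambda I)^{-1}$. Since $\mathcal N_p(\lambda)\le N+\tau_p(N)/\lambda$ for every $N$, Theorem \ref{step} gives
\[
\mathcal N_p(\lambda)\le C\inf_{N\ge1}\big\{N^{p/q}+\tau_q(N)/\lambda\big\},\qquad q\le p .
\]
In Corollary \ref{transfer} we thus have $\mathcal N_p(\lambda)\lesssim\lambda^{-1/b_p'}$, which can be inserted into those bounds.
\end{remark}

\subsection{Arbitrary spectra}
Eigenvalues need not follow a power law. To describe the general case, define the approximate rank
\[
d_p(\varepsilon)=\min\{N\in\{1,2,\dots\}:\tau_p(N)\le\varepsilon\}.
\]
For non-increasing functions $f$ and $g$, write $f\approx g$ if there is $C\ge1$ such that $f(C\varepsilon)\le Cg(\varepsilon)$ and $g(C\varepsilon)\le Cf(\varepsilon)$ for $0<\varepsilon\le1/C$.

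\begin{definition}
A \emph{Macaulay family} is a sequence of non-increasing functions $f_p:(0,1]\to[1,\infty)$, $p\ge1$, such that $f_p\le f_{p+1}\le f_p^{1+1/p}$.
\end{definition}

\begin{theorem}\label{all}
For every bounded predictor there is a Macaulay family with $d_p\approx f_p$ for all $p$. Conversely, for every Macaulay family there is a predictor with $\|X\|=1$ and $d_p\approx f_p$ for all $p$.
\end{theorem}

\begin{proof}
Given the predictor, put $f_1=d_1$ and $f_{p+1}=\min\{d_{p+1},f_p^{1+1/p}\}$. Since $1\le f_p\le d_p\le d_{p+1}$, this is a Macaulay family. It remains to show that $d_p(C\varepsilon)\le Cf_p(\varepsilon)$ for some $C\ge1$. If this holds for $p$, then \eqref{onestep} gives constants $C',C''\ge1$ with
\[
d_{p+1}(C'C\varepsilon)\le C'd_p(C\varepsilon)^{1+1/p}\le C''f_p(\varepsilon)^{1+1/p}.
\]
The left side is also at most $d_{p+1}(\varepsilon)$, so the claim holds for $p+1$. The converse follows from Theorem \ref{construct}.
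\end{proof}

\subsection{A stable Macaulay bound}
We now prove the two lemmas. In both, $\cH$ is an arbitrary Hilbert space.

The first lemma counts the symmetric tensors that lie almost in $V\otimes\cH$. Its proof removes one tensor factor at a time. It imitates the division into heavy and light fibres in counting proofs of the Loomis--Whitney inequality \cite{LW}. The treatment of projections that do not commute was suggested by the chain rules for smooth entropies in \cite{VDTR}. No result from these papers is needed.

\begin{lemma}\label{count}
Let $p\ge1$, $N\ge1$ and $\delta=1/(8p^2)$, and let $V\subset\cH^{\otimes p}$ be a subspace with $\dim V\le N$. Suppose $u_1,\dots,u_D\in\cH^{\otimes(p+1)}$ are orthonormal and symmetric, and $\dist(u_m,V\otimes\cH)\le\delta$ for each $m$. Then $D\le\delta^{-2}N^{1+1/p}$.
\end{lemma}

\begin{proof}
For a bounded operator $A$ on $\cH^{\otimes(p+1)}$, put
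\[
[A]=\Big(\frac1D\sum_{m=1}^D\|Au_m\|^2\Big)^{1/2}.
\]
This is a seminorm, with $[BA]\le\|B\|[A]$ and $[A]\le D^{-1/2}\|A\|_{HS}$. If $P$ is the projection onto $V\otimes\cH$, then $[I-P]\le\delta$.

For a projection $E$ on $\cH^{\otimes k}$, $0\le k\le p$, define its error by $e(E)=[(I-E)\otimes I]$. Because the $u_m$ are symmetric, this number does not change if $E$ acts on any other $k$ of the $p+1$ factors.

Put $\theta=\delta^2D/N$. We claim that for $1\le k\le p$ and each finite-rank projection $E$ on $\cH^{\otimes k}$, there is a projection $F$ on $\cH^{\otimes(k-1)}$ with
\begin{equation}\label{descent}
\rank F\le\theta^{-1}\rank E,\qquad e(F)\le e(E)+\sqrt{2\delta}.
\end{equation}

\emph{Choice of $F$.} Let $(z_j)$ be an orthonormal basis of $\cH$. Let $T$ be the partial trace of $E$ over its last factor, that is,
\[
\langle Tv,v'\rangle=\sum_j\langle E(v\otimes z_j),v'\otimes z_j\rangle,\qquad v,v'\in\cH^{\otimes(k-1)}.
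\]
Then $T\ge0$ and $\tr T=\rank E$. Let $F$ be the spectral projection of $T$ for $(\theta,\infty)$. The rank bound in \eqref{descent} follows.

\emph{Bound on $e(F)$.} Put $Q_0=(I-F)\otimes I$ on $\cH^{\otimes p}$ and $Q=Q_0\otimes I$ on $\cH^{\otimes(p+1)}$. Let $\tilde E$ be $E$ acting on the factors $1,\dots,k-1$ and $p+1$. Thus $[Q]=e(F)$ and $[I-\tilde E]=e(E)$. With an orthonormal basis $(v_i)$ of $V$, we have
\[
\|\tilde EQP\|_{HS}^2=\sum_{i,j}\|\tilde E(Q_0v_i\otimes z_j)\|^2=\sum_i\langle(T\otimes I)Q_0v_i,Q_0v_i\rangle\le\theta N,
\]
since $T\le\theta$ on the range of $I-F$. Hence
\[
[\tilde EQ]\le[\tilde EQP]+[I-P]\le\sqrt{\theta N/D}+\delta=2\delta .
\]
As $Q$ is a projection, the Cauchy--Schwarz inequality now gives
\[
e(F)^2=\frac1D\sum_m\langle Qu_m,(I-\tilde E)u_m\rangle+\frac1D\sum_m\langle\tilde EQu_m,u_m\rangle\le e(F)e(E)+2\delta .
\]
This implies the second inequality in \eqref{descent}.

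\emph{Conclusion.} Start from the projection onto $V$, whose error is at most $\delta$, and apply \eqref{descent} $p$ times. We obtain a projection on $\cH^{\otimes0}=\mathbb R$ with rank at most $N\theta^{-p}$ and error at most $\delta+p\sqrt{2\delta}\le\frac58$. The zero projection has error $1$, so the rank equals $1$. Therefore $\theta\le N^{1/p}$, which is the assertion.
\end{proof}

\begin{lemma}[Stable Macaulay bound]\label{stable}
Let $p\ge1$ and $N\ge1$, and let $V\subset\cH^{\otimes p}$ be a subspace with $\dim V\le N$. There is a subspace $W\subset\cH^{\otimes(p+1)}$ with $\dim W\le64p^4N^{1+1/p}$ such that
\[
\dist(u,W)\le8p^2\dist(u,V\otimes\cH)\qquad\text{for all symmetric }u\in\cH^{\otimes(p+1)}.
\]
\end{lemma}

\begin{proof}
Let $P$ and $\delta$ be as above. Let $L$ be the compression of $I-P$ to the closed subspace of symmetric tensors. Then $\langle Lu,u\rangle=\dist(u,V\otimes\cH)^2$ for symmetric $u$. Take for $W$ the spectral subspace of $L$ for $[0,\delta^2]$. The spectral theorem gives $\delta^2\dist(u,W)^2\le\langle Lu,u\rangle$, which is the distance bound. Every unit vector of $W$ is symmetric and lies within $\delta$ of $V\otimes\cH$. So Lemma \ref{count} applies to each finite orthonormal set in $W$, and this bounds $\dim W$.
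\end{proof}

\section{Lower Bounds}\label{lower}
This section supplies the two remaining ingredients. We first realize every Macaulay family. We then show that the eigenvalue decay is both necessary and sufficient for the rate $\Delta_n(b)$.

\subsection{Construction of the predictors}
Fix an orthonormal sequence $(e_j)$ in $L^2(S_1)$, for instance the trigonometric one. We need a random function that looks like white noise in $d$ coordinates up to degree $q$, but takes only about $d^q$ values. The signs of limited independence in \cite{ABI}, which come from BCH codes, have this property.

\begin{lemma}\label{block}
For $q\ge1$ and $d\in\{1,2,4,\dots\}$ there is a random function $B_{d,q}=d^{-1/2}\sum_{j\le d}\xi_je_j$, with $\xi_j\in\{-1,1\}$, such that the following hold.
\begin{enumerate}
\item[(a)] The moments of $(\xi_j)$ of order at most $2q$ are those of independent uniform signs.
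\item[(b)] For $D\ge1$, the functions $B_{d,q}$ with $d\le D$ together take at most $4D^q$ values.
\item[(c)] For $D\ge1$ and $p\ge0$, all values of $\chi_p(B_{d,q})$ with $d\le D$ and $q\ge1$ lie in one subspace of dimension at most $(p+1)D^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $d=1$ take one uniform sign. For $d\ge2$, index the signs by the elements $x$ of the field $\mathbb F_d$. Let $\operatorname{Tr}:\mathbb F_d\to\mathbb F_2$ be the field trace, and put
\[
\xi_x=(-1)^{\alpha_0+\operatorname{Tr}(\alpha_1x+\alpha_2x^3+\dots+\alpha_qx^{2q-1})},
\]
where $\alpha_0\in\mathbb F_2$ and $\alpha_1,\dots,\alpha_q\in\mathbb F_d$ are independent and uniform.

Let $J\subset\mathbb F_d$ with $1\le|J|\le2q$. Then $\E\prod_{x\in J}\xi_x=0$, unless $\sum_{x\in J}x^l=0$ for $l=0$ and for all odd $l<2q$. In that case squaring shows that the sum vanishes for all $0\le l<2q$. This is impossible, since the Vandermonde matrix of $J$ is invertible. This proves (a).

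Each $B_{d,q}$ takes at most $2d^q$ values, and summing over powers of two gives (b). For (c), note that $B_{d,q}$ lies in the span of $\{e_j:j\le D\}$.
\end{proof}

\begin{theorem}\label{construct}
Let $(f_p)$ be a Macaulay family, and put $\eta_p=\frac12(2p)^{-p}$. There is a predictor with $\|X\|=1$ such that for all $p\ge1$ and $0<\varepsilon\le1$,
\begin{align}
\tau_p(5pf_p(\varepsilon))&\le(p+1)\varepsilon,\label{cup}\\
\tau_p(N)&\ge\eta_p\,\varepsilon\qquad\text{whenever }1\le N\le\eta_pf_p(\varepsilon).\label{clow}
\end{align}
In particular $d_p\approx f_p$ for every $p$.
\end{theorem}

\begin{proof}
Let $U$ be uniform on $(0,1]$. Let $\nu$ be independent of $U$, with $\mathbb P(\nu=q)=2^{-q}$ for $q\ge1$. Let $d$ be the largest power of two not exceeding $f_\nu(U)^{1/\nu}$. Given $(U,\nu)$, draw $X$ from the law of $B_{d,\nu}$.

\emph{Proof of \eqref{cup}.} Consider the event $U\ge\varepsilon$. If $\nu\ge p$, then
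\[
d\le f_\nu(\varepsilon)^{1/\nu}\le f_p(\varepsilon)^{1/p}.
\]
By Lemma \ref{block}(c), $\chi_p(X)$ then lies in a fixed subspace of dimension at most $(p+1)f_p(\varepsilon)$. If $\nu=q<p$, then by Lemma \ref{block}(b), $X$ takes at most $4f_q(\varepsilon)\le4f_p(\varepsilon)$ values. Altogether, on this event $\chi_p(X)$ lies in a fixed subspace of dimension at most $5pf_p(\varepsilon)$. The complement has probability $\varepsilon$, and $\|\chi_p(X)\|^2=p+1$. Now apply \eqref{kyfan}.

\emph{Proof of \eqref{clow}.} Let $V\subset\mathcal F_p$ with $\dim V\le N$. Condition on $\nu=p$ and on a value $U\le\varepsilon$. Then $d^p\ge2^{-p}f_p(\varepsilon)$, so $1\le N\le\frac12(d/p)^p$. In particular $d\ge p$. Project $\chi_p(X)$ and $V$ onto the span of the tensors $e_{j_1}\otimes\dots\otimes e_{j_p}$ with $j_1<\dots<j_p\le d$. By Lemma \ref{block}(a), the projected vector has second moment operator $d^{-p}I$ on this space of dimension $\binom dp$. Projection increases neither distances nor dimensions, so \eqref{kyfan} gives
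\[
\E\big[\dist(\chi_p(X),V)^2\mid U,\nu\big]\ge d^{-p}\Big(\binom dp-N\Big)\ge\frac12p^{-p}.
\]
The event $\{\nu=p,\ U\le\varepsilon\}$ has probability $2^{-p}\varepsilon$, and \eqref{clow} follows.
\end{proof}

\begin{remark}
Even complete knowledge of $\Gamma_q$ need not narrow the possibilities at higher degrees. Take two Macaulay families that agree for $p\le q$, with predictors $X$ and $X'$ as above. Form $\tilde X$ and $\tilde X'$ by replacing $B_{d,\nu}$ with $B_{d,\min\{\nu,q\}}$, keeping $d$ unchanged. This preserves all moments of order at most $2q$. On $\{U\ge\varepsilon\}$, each new predictor takes at most $4qf_q(\varepsilon)$ values. Hence the equal mixture of the laws of $X$ and $\tilde X'$ realizes the first family, and that of $\tilde X$ and $X'$ realizes the second. The two mixtures have the same operator $\Gamma_q$.
\end{remark}

\subsection{From eigenvalues to minimax risks}
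The next lemma follows from the classical projection estimator and hypercube argument; see \cite{BM2} for minimax rates with irregular spectra in kernel regression. We include the proof because we need bounds that assume nothing about the eigenvalues.

We use Assouad's lemma \cite[Theorem 2.12]{Tsy} in the following form. Let $(P_\omega)$ be laws indexed by $\omega\in\{0,1\}^D$, and suppose that neighbours have Kullback--Leibler divergence at most $1$. Then every estimator of $\omega$ has maximal expected Hamming loss at least $D/(4e)$.

Fix $p$, and put $M(\lambda)=\#\{i:\mu_i(\Gamma_p)\ge\lambda\}$.

\begin{lemma}\label{risk}
Under Assumption \ref{as1}, there are $c,C>0$ such that for all $n\ge1$ and $\lambda>0$,
\begin{align}
\cR_p(n)&\le C\Big(h(\lambda)^2+\lambda^{2s-1}\frac{M(\lambda)}n\Big),\label{rup}\\
\cR_p(n)&\ge c\min\Big\{h(\lambda)^2,\ \lambda^{2s-1}\frac{M(\lambda)-M(2\lambda)}n\Big\}.\label{rlow}
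\end{align}
\end{lemma}

\begin{proof}
Write $\beta^*=\sum_iy_i\otimes\phi_i$. For $\mu_i\ge\lambda$, estimate $y_i$ by
\[
\hat y_i=\frac1{n\mu_i}\sum_{m=1}^n\langle\chi_p(X_m),\phi_i\rangle Y_m,
\]
and estimate the other coefficients by zero. Then $\E\hat y_i=y_i$. Since $\E[\|Y\|^2\mid X]$ is bounded uniformly over $\Omega_{\varphi,R}$, we have $\E\|\hat y_i-y_i\|^2\le C/(n\mu_i)$. Each retained coefficient therefore contributes at most $C\lambda^{2s-1}/n$ to the risk. The others contribute at most $R^2h(\lambda)^2$ in total. This proves \eqref{rup}.

For \eqref{rlow}, let $J=\{i:\lambda\le\mu_i<2\lambda\}$ and $D=|J|$. We may assume $D\ge1$. Fix a unit vector $y\in L^2(S_2)$, and take $\epsilon=\sigma gy$ with $g$ standard normal. For $\omega\in\{0,1\}^J$ put
\[
\beta_\omega=\gamma\sum_{i\in J}\omega_i\,y\otimes\phi_i,\qquad\gamma^2=\min\Big\{\frac{R^2\varphi(\lambda)^2}D,\frac{\sigma^2}{n\lambda}\Big\}.
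\]
These slopes belong to $\Omega_{\varphi,R}$. Changing $\omega_i$ produces the divergence $n\gamma^2\mu_i/(2\sigma^2)\le1$. Rounding the coefficients of any $\hat\beta$ gives an estimator of $\omega$, and the loss of $\hat\beta$ is at least $\lambda^{2s}\gamma^2/4$ times its Hamming loss. Assouad's lemma yields $\cR_p(n)\ge\lambda^{2s}\gamma^2D/(16e)$.
\end{proof}

\begin{prop}\label{equiv}
Suppose Assumptions \ref{as1} and \ref{as2} hold, and let $b>1$. Then, as $n\to\infty$,
\begin{align*}
\cR_p(n)\lesssim\Delta_n(b)&\iff\mu_i(\Gamma_p)\lesssim i^{-b},\\
\cR_p(n)\asymp\Delta_n(b)&\iff\mu_i(\Gamma_p)\asymp i^{-b}.
\end{align*}
\end{prop}

\begin{proof}
An upper or lower bound of order $i^{-b}$ on $\mu_i$ is equivalent to the same type of bound, of order $\lambda^{-1/b}$, on $M(\lambda)$ for small $\lambda$. Note also that $\lambda_n^{2s-1-1/b}/n=\Delta_n(b)$.

If $M(\lambda)\lesssim\lambda^{-1/b}$, then \eqref{rup} with $\lambda=\lambda_n$ gives $\cR_p(n)\lesssim\Delta_n(b)$. If $M(\lambda)\asymp\lambda^{-1/b}$, then $M(\lambda_n)-M(2^m\lambda_n)\gtrsim\lambda_n^{-1/b}$ for a fixed large $m$. So one of the values $\lambda=2^j\lambda_n$, $0\le j<m$, satisfies $M(\lambda)-M(2\lambda)\gtrsim\lambda_n^{-1/b}$. Then \eqref{rlow} gives $\cR_p(n)\gtrsim\Delta_n(b)$.

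Conversely, suppose $\cR_p(n)\le C_1\Delta_n(b)$. Choose $K\ge1$ with $C_1K^{-2a}<c$. For small $\lambda$ take $n=\lceil\psi(\lambda/K)^{-2}\rceil$. Then $\lambda_n\le\lambda/K$, so Assumption \ref{as2} gives $\cR_p(n)<c\,h(\lambda)^2$. By \eqref{rlow} and the doubling condition on $\varphi$,
\[
M(\lambda)-M(2\lambda)\le n\lambda\varphi(\lambda)^2\lesssim\lambda^{-1/b}.
\]
Summing over dyadic scales gives $M(\lambda)\lesssim\lambda^{-1/b}$.

Finally, suppose $\cR_p(n)\ge c_1\Delta_n(b)$. Choose $K\ge1$ with $c_1K^{2a}\ge2C$. For small $\lambda$ take $n=\lfloor\psi(K\lambda)^{-2}\rfloor$. Then $\lambda_n\ge K\lambda$, so $\cR_p(n)\ge2Ch(\lambda)^2$. Now \eqref{rup} and the doubling condition give $M(\lambda)\ge n\lambda\varphi(\lambda)^2\gtrsim\lambda^{-1/b}$.
\end{proof}

\section{Several Predictors}\label{several}
Let $X^1,\dots,X^k$ be bounded predictors with an arbitrary joint law. A multidegree is a nonzero vector $\bp=(p_1,\dots,p_k)$ of nonnegative integers, and multidegrees are ordered coordinatewise. The model with all interactions of degree at most $p_j$ in $X^j$ has the feature vector
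\[
\chi_\bp=\chi_{p_1}(X^1)\otimes\dots\otimes\chi_{p_k}(X^k).
\]
Define $\Gamma_\bp$, $\tau_\bp$ and $\cR_\bp(n)$ from $\chi_\bp$ as before. Lemma \ref{risk} and Proposition \ref{equiv} remain valid, since they use only the boundedness of the feature vector. So does \eqref{compare}, with $2^{p_1+\dots+p_k}$ in place of $2^p$.

The next theorem is a spectral counterpart of the inequalities of Bollob\'as and Thomason \cite{BT} for the projections of a body.

\begin{theorem}\label{multi}
Let $b_\bp\in(1,\infty)$ be given for all multidegrees $\bp$, and put $c_\bp=1/(b_\bp-1)$. There are bounded predictors with $\mu_i(\Gamma_\bp)\asymp i^{-b_\bp}$ for every $\bp$ if and only if the following two conditions hold for every $\bp$:
\begin{enumerate}
\item[(a)] $c_\bq\le c_\bp$ whenever $\bq\le\bp$;
\item[(b)] $c_\bp\le\sum_{\bq\le\bp}w_\bq c_\bq$ whenever $w_\bq\ge0$ and $\sum_{\bq\le\bp}w_\bq\,\bq\ge\bp$.
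\end{enumerate}
Under Assumption \ref{as2}, the same conditions characterize when $\cR_\bp(n)\asymp\Delta_n(b_\bp)$ can hold for every $\bp$.
\end{theorem}

For example, a three-way interaction is controlled by the pairwise ones:
\[
2c_{(1,1,1)}\le c_{(1,1,0)}+c_{(1,0,1)}+c_{(0,1,1)}.
\]

The proof uses two known facts about the entropy $\Ent(\rho)=-\tr\rho\log\rho$ of a positive matrix of trace one. The first is the Gibbs inequality
\[
\Ent(\rho)\le\tr\rho L+\log\tr e^{-L}
\]
for symmetric $L$. The second is the quantum Shearer inequality \cite{CL}. Let $\rho$ act on a tensor product of $m$ finite-dimensional spaces, and let $\rho_A$ be its partial trace over the factors outside $A\subset\{1,\dots,m\}$. Then
\begin{equation}\label{shearer}
\Ent(\rho)\le\sum_Aw_A\Ent(\rho_A)\qquad\text{if }w_A\ge0\text{ and }\sum_{A\ni l}w_A\ge1\text{ for all }l .
\end{equation}
We recall why. By strong subadditivity \cite{LR}, $A\mapsto\Ent(\rho_A)$ is submodular. It suffices to treat rational weights, that is, a list of sets that covers each index at least $t$ times. Repeatedly replacing two incomparable sets by their union and intersection does not increase the total entropy. This ends in a chain with at least $t$ copies of the full set, and the other entropies are nonnegative.

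\begin{proof}[Proof of Theorem \ref{multi}]
\emph{Necessity.} Condition (a) follows from \eqref{compare}. For (b), let $Z_1,\dots,Z_m$ be a list that contains $p_j$ identical copies of $(1,X^j)$ for each $j$. A nonempty set $A\subset\{1,\dots,m\}$ has type $\bq$ if it contains $q_j$ copies of the $j$th vector. Divide $w_\bq$ equally among the sets of type $\bq$, and write $c_A=c_\bq$ and $b_A=b_\bq$ for these sets. Each copy of the $j$th vector is covered with total weight $\sum_\bq w_\bq q_j/p_j\ge1$. So the weights $w_A$ satisfy the condition in \eqref{shearer}.

Fix $0<\varepsilon\le1$. Project the $Z_l$ onto a finite-dimensional subspace, so large that $\Phi=Z_1\otimes\dots\otimes Z_m$ changes by at most $\varepsilon$ in mean square. Let $G_A$ be the second moment operator of the projected tensor $\bigotimes_{l\in A}Z_l$. Compression does not increase eigenvalues, so $\mu_i(G_A)\lesssim i^{-b_A}$ with a constant independent of the subspace.

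Put $N_A=\varepsilon^{-c_A}$. Let $L_A$ have the same eigenvectors as $G_A$, with eigenvalue $\max\{0,\log(i/N_A)\}$ on the $i$th one. Then
\[
\tr G_AL_A\lesssim N_A^{1-b_A}=\varepsilon,\qquad\tr e^{-2L_A}\le\sum_{i\ge1}\min\{1,N_A^2/i^2\}\le2N_A .
\]
Let $L=\sum_Aw_A\,L_A\otimes I$, with $L_A$ acting on the factors in $A$, and let $W$ be the spectral subspace of $L$ for $[0,1]$. The $Z_l$ are bounded, so the projected tensor $\Phi'$ satisfies
\[
\E\dist(\Phi',W)^2\le\E\langle L\Phi',\Phi'\rangle\lesssim\sum_Aw_A\tr G_AL_A\lesssim\varepsilon .
\]
Hence also $\E\dist(\Phi,W)^2\lesssim\varepsilon$. If $W\ne\{0\}$, let $\rho$ be the projection onto $W$ divided by $\dim W$. By \eqref{shearer} and the Gibbs inequality,
\[
\log\dim W=\Ent(\rho)\le2\tr\rho L+\sum_Aw_A\log(2N_A)\le2+\sum_Aw_A\log(2N_A).
\]
Thus $\tau_\bp(C\varepsilon^{-c'})\lesssim\varepsilon$, where $c'=\sum_\bq w_\bq c_\bq$. Since $\tau_\bp(N)\asymp N^{-1/c_\bp}$, letting $\varepsilon\to0$ gives $c_\bp\le c'$.

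\emph{Sufficiency.} We use the familiar dual description of fractional subadditivity (see \cite{Fei}). By (b), the minimum of $\sum_{\bq'\le\bq}w_{\bq'}c_{\bq'}$, over $w\ge0$ with $\sum_{\bq'\le\bq}w_{\bq'}\bq'\ge\bq$, equals $c_\bq$. Linear programming duality gives a vector $a^\bq\in[0,\infty)^k$ with
\[
a^\bq\cdot\bq=c_\bq,\qquad a^\bq\cdot\bq'\le c_{\bq'}\quad\text{for all }\bq'\le\bq .
\]
We may take $a_j^\bq=0$ when $q_j=0$. By (a), for every $\bp$,
\begin{equation}\label{dual}
\sum_ja_j^\bq\min\{p_j,q_j\}\le c_\bp .
\end{equation}

Enumerate the multidegrees, and choose the $l$th one with probability $2^{-l}$. Call the choice $\bq$, and let $U$ be an independent uniform variable on $(0,1]$. Let $d_j$ be the largest power of two not exceeding $U^{-a_j^\bq}$. Given $(\bq,U)$, draw $X^1,\dots,X^k$ independently, with $X^j$ distributed as $B_{d_j,\max\{q_j,1\}}$.

Fix $\bp$ and a small $\varepsilon$. Consider the event that the $l$th multidegree $\bq$ is chosen and $U\ge t_l$, where $t_l=2^{l/2}\varepsilon$. This event is empty if $t_l>1$. Otherwise, Lemma \ref{block}(b),(c) and \eqref{dual} show that on it $\chi_\bp$ lies in a fixed subspace of dimension at most
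\[
\prod_j4(p_j+1)\,t_l^{-a_j^\bq\min\{p_j,q_j\}}\le C_\bp\,t_l^{-c_\bp}.
\]
These dimensions sum to $O(\varepsilon^{-c_\bp})$. The probability that none of the events occurs is at most $\sum_l2^{-l}t_l=O(\varepsilon)$. Hence $\tau_\bp(N)\lesssim N^{-1/c_\bp}$.

For the reverse bound, condition on $\bq=\bp$ and on a value $U\le\varepsilon$. Let $J=\{j:a_j^\bp>0\}$. For small $\varepsilon$ we have $d_j\ge p_j$ for $j\in J$, and
\[
D:=\prod_{j\in J}d_j^{p_j}\gtrsim\varepsilon^{-c_\bp}.
\]
For $j\in J$, project $\chi_{p_j}(X^j)$ as in the proof of \eqref{clow}. For $j\notin J$, keep only its constant coordinate. The resulting projection of $\chi_\bp$ has second moment operator $D^{-1}I$ on a space of dimension $\prod_{j\in J}\binom{d_j}{p_j}\gtrsim D$. So, for a small $c>0$, its mean squared distance from any subspace of dimension at most $c\,\varepsilon^{-c_\bp}$ is at least $c$. The conditioning event has probability of order $\varepsilon$. Thus $\tau_\bp(N)\gtrsim N^{-1/c_\bp}$, and \eqref{tails} gives $\mu_i(\Gamma_\bp)\asymp i^{-b_\bp}$.

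The statement about risks follows from Proposition \ref{equiv}.
\end{proof}

\end{document}
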